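# The Number of Trials Needed to Validate a Surrogate Endpoint Without a Between-Trial Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate endpoint is evaluated so that it can be used to predict the clinical treatment effect in a new trial. The usual prediction interval assumes that treatment effects are normally distributed across trials. We determine how many completed trials are needed to do without this assumption.

Suppose that an interval must have error probability at most $\delta$ in every population of trials, and that $N=\delta^{-\gamma}$ trials are available. We find its exact optimal length as $\delta\to0$, at every normal population and for surrogates of any fixed dimension. One rule attains this length at all such populations. The answer is the usual prediction variance, maximized over an explicit family of inflated between-trial covariance matrices with a discount for each.

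For a surrogate index, the required number of trials depends sharply on the *individual-level* $R^2$. If the index is a perfect trial-level surrogate, the exponent $\gamma$ needed to recover the usual interval tends to $\max\{1,\,2(1-R^2)\}$ as the trials become large. When $R^2\ge1/2$, nineteen trials already give an exact 95% interval.

## 1 Introduction

When a trial measures only a surrogate endpoint, its conclusion about the clinical endpoint is a prediction. Prentice (1989) sought to justify such predictions through conditions on individual participants. The meta-analytic (MA) framework instead studies how the treatment effects on the two endpoints vary together across completed trials (Daniels & Hughes, 1997; Buyse et al., 2000; Gail et al., 2000). Its end product is a prediction interval for the clinical effect in the next trial, from which decision criteria such as the surrogate threshold effect are derived (Burzykowski & Buyse, 2006). Individual-level association has a secondary role in this framework because it does not imply trial-level association (Baker & Kramer, 2003).

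Stijven and Gilbert (2025) recently formulated the MA framework with an unrestricted population of trials. They use the surrogate index of Athey et al. (2025) as the putative surrogate and obtain non-parametric inference for its trial-level correlation. For prediction they return to a normal model. They explain that the available trials are too few to do otherwise, and that the resulting intervals have no coverage guarantee even in the limit (their Appendix C.1.3). This leaves open how many trials would be enough, and which property of the surrogate determines that number.

Conformal prediction (Vovk et al., 2005) would need about $1/\delta$ trials for error probability $\delta$ if the true effects were observed. In a meta-analysis they are only estimated. Kaul and Gordon (2024) construct conformal intervals for true effects, Einbinder et al. (2024) give conditions under which ignoring the noise is conservative, and Cohen et al. (2025) correct for it by deconvolution. In empirical Bayes analysis, Armstrong et al. (2022) and Ignatiadis and Wager (2022) protect against a set of mixing distributions compatible with the data. Kim and Sen (2026) obtain polynomial deconvolution rates when the mixing distribution has a Gaussian component. To our knowledge, none of this work determines the number of trials needed for an interval of given length and error probability.

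We make three contributions.

1. We find the exact asymptotic trade-off between the number of trials, the error probability, and the length of a distribution-free prediction interval, at every population of the canonical MA model (Theorem 3.1).
2. To do so, we determine how large a subpopulation of atypical trials can go undetected in a meta-analysis (Propositions 3.3 and 3.4). One branch of the answer corresponds to the sparse-mixture detection boundary of Ingster (1997), Donoho and Jin (2004), and Cai et al. (2011). A second branch appears because the remaining trials can be rearranged to mask the subpopulation.
3. For a surrogate index, we show that the required number of trials has a phase transition at individual-level $R^2=1/2$ (Theorem 4.1).

Section 2 describes the setting and Section 3 states the general results. Section 4 applies them to the surrogate index and adds two finite-sample results. Section 5 concludes. All proofs are in Appendix A.

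## 2 Prediction in a Meta-Analysis

### 2.1 Data from a Population of Trials

Participants have baseline covariates $X$, a randomized treatment $Z$, a surrogate $S$, and a clinical endpoint $Y$. Let $g(X,S)\in\mathbb R^p$ be a fixed summary of the surrogate. A trial has true treatment effects $\alpha\in\mathbb R^p$ on $g(X,S)$ and $\beta\in\mathbb R$ on $Y$. We write $\theta=(\alpha^\top,\beta)^\top\in\mathbb R^d$, where $d=p+1$.

The effects $\theta_1,\dots,\theta_N$ of the completed trials and the effect $\theta_0$ of a new trial are i.i.d. from an unknown distribution $F$, which we call the population. We observe the estimates $\hat\theta_1,\dots,\hat\theta_N$. From the new trial we observe only $\hat\alpha_0$.

**Assumption 2.1** (normal sampling errors). Given the true effects, the $\hat\theta_j$ are independent and $\hat\theta_j\sim\mathcal N(\theta_j,\Sigma)$, where $\Sigma$ is known and positive definite.

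Within-trial normality is supported by the central limit theorem. No comparable argument supports a model for $F$, and we impose none.

**Definition 2.1** (valid rule). A rule maps $(\hat\theta_1,\dots,\hat\theta_N,\hat\alpha_0)$, possibly with independent randomization, to an interval $\mathcal C$. It is *valid at level $\delta$* if $P_F(\beta_0\notin\mathcal C)\le\delta$ for every distribution $F$ on $\mathbb R^d$.

Suppose that treatments are approved when a valid interval contains only beneficial effects. The probability that the next treatment is approved and is not beneficial is then at most $\delta$.

**Remark 1** (estimated summaries and unequal trials). If $g$ is estimated from separate trials, our results apply conditionally on those trials, whatever the learner. If trial $j$ has covariance $\Sigma/n_j$, multiplying its effects and estimates by $n_j^{1/2}$ restores Assumption 2.1. Validity then holds under any dependence between trial size and effects, and statements about length refer to the rescaled population.

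### 2.2 The Canonical Interval

The canonical MA model is $F=\mathcal N(\mu,D)$. We allow $D$ to be singular, which includes perfect trial-level surrogates. For $b\in\mathbb R^p$, let $c_b=(-b^\top,1)^\top$. The conditional variance of $\beta_0$ given $\hat\alpha_0$ is

$$
\omega(D):=\min_b\left\{c_b^\top Dc_b+b^\top\Sigma_{\alpha\alpha}b\right\}=D_{\beta\beta}-D_{\beta\alpha}(D_{\alpha\alpha}+\Sigma_{\alpha\alpha})^{-1}D_{\alpha\beta}. \tag{1}
$$

An analyst who knew $F$ would report the *canonical interval* $E(\beta_0\mid\hat\alpha_0)\pm z_{1-\delta/2}\,\omega(D)^{1/2}$. To compare another interval $\mathcal C$ with it, we convert the length $|\mathcal C|$ to an *implied variance*,

$$
\mathcal V(\mathcal C):=\left(\frac{|\mathcal C|}{2z_{1-\delta/2}}\right)^2 .
$$

We ask how small $\mathcal V(\mathcal C)$ can be when the canonical model happens to be true but the rule has to be valid without it.

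## 3 The Shortest Valid Prediction Interval

### 3.1 Inflated Covariance Matrices

For $\lambda>0$, define $\kappa>0$ by $\cosh\kappa=1+1/\lambda$, and let

$$
f_s(\lambda):=\begin{cases}\coth(\kappa/2)\,\dfrac{\cosh(s\kappa)}{\sinh\{(1-s)\kappa\}}, & 0\le s<1/2,\\[3mm] \dfrac{\lambda+s}{1-s}, & 1/2\le s<1.\end{cases}
$$

We extend $f_s$ to $\lambda=0$ by continuity, so that $f_s(0)=0$ for $s<1/2$. Applying $f_s$ to the eigenvalues of a symmetric matrix, we define

$$
D_s:=\Sigma^{1/2}f_s\!\left(\Sigma^{-1/2}D\,\Sigma^{-1/2}\right)\Sigma^{1/2}.
$$

These matrices increase with $s$, starting from $D_0=D$. For $s\ge1/2$ we have $D_s=(D+s\Sigma)/(1-s)$. Informally, $N$ trials from $\mathcal N(\mu,D)$ cannot rule out that a fraction $N^{-s}$ of the population has between-trial covariance $D_s$.

### 3.2 Main Result

For $\gamma>0$, let

$$
\Omega_D(\gamma):=\sup_{0\le s<1}\,(1-\gamma s)\,\omega(D_s). \tag{2}
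$$

**Theorem 3.1.** *Let Assumption 2.1 hold, let $\delta\to0$, and let $\log N/\log(1/\delta)\to\gamma\in(0,\infty)$. Suppose that the trials are sampled from $\mathcal N(\mu,D)$.*

*(a) Every sequence of valid rules satisfies $P\{\mathcal V(\mathcal C)\le\phi\}\to0$ for each $0<\phi<\Omega_D(\gamma)$.*

*(b) The rule of Section 3.4 depends only on $(N,\delta,\Sigma)$ and is valid for all $N\ge3$ and $\delta\in(0,1)$. If $\gamma>1$, it satisfies $\mathcal V(\mathcal C)\overset{P}{\to}\Omega_D(\gamma)$, for every $\mu$ and $D$.*

If $\gamma<1$, then $\Omega_D(\gamma)=\infty$. The term $s=0$ in (2) is the canonical variance $\omega(D)$. The other terms account for subpopulations that the meta-analysis cannot exclude. When $\omega(D)>0$, these terms stop mattering at the *validation exponent*

$$
\gamma_0:=\sup_{0<s<1}\frac1s\left\{1-\frac{\omega(D)}{\omega(D_s)}\right\}. \tag{3}
$$

**Corollary 3.2.** *Let $\omega(D)>0$. If $\gamma>\gamma_0$, a valid rule attains the canonical length up to a factor $1+o_P(1)$. If $\gamma<\gamma_0$, no valid rule does. With $b$ the minimizer in (1),*

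$$
1\le\gamma_0\le\max\left\{1,\ \operatorname{Var}(\hat\beta-b^\top\hat\alpha)/\omega(D)\right\}. \tag{4}
$$

In this sense, $\delta^{-\gamma_0+o(1)}$ trials are necessary and sufficient to replace the assumption of between-trial normality by evidence.

**Example 3.1** (uninformative surrogate). Let $D_{\alpha\beta}=\Sigma_{\alpha\beta}=0$ and $D_{\beta\beta}>0$. The canonical interval is then the prediction interval of an ordinary random-effects meta-analysis. In terms of the heterogeneity index $I^2=D_{\beta\beta}/(D_{\beta\beta}+\Sigma_{\beta\beta})$,

$$
\gamma_0=\kappa/\tanh\kappa,\qquad\text{where }\cosh\kappa=1/I^2 .
$$

For $I^2=0.75$, $0.50$, and $0.25$, this gives $\gamma_0=1.20$, $1.52$, and $2.13$. Here the exponent is determined entirely by the branch $s<1/2$.

**Remark 2** (individual-participant data). Access to participant-level data does not remove the lower bound. Any $F$ can be realized by trials with $n/2$ participants per arm and $(g,Y)\mid Z\sim\mathcal N\{(Z-\tfrac12)\theta,\ n\Sigma/4\}$. In such trials the differences in means are sufficient, and the remaining data amount to independent randomization.

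### 3.3 Undetectable Subpopulations

Theorem 3.1 rests on two matching results. We write $\varphi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density, $H^2(f,\tilde f)=\int(f^{1/2}-\tilde f^{1/2})^2$ for the squared Hellinger distance, and $D_s^+$ for the Moore–Penrose inverse. The first result hides a subpopulation at a prescribed effect.

**Proposition 3.3.** *Let $F_0=\mathcal N(0,D)$ and $0<s<1$. There are constants $c,C>0$ such that, for every $N\ge3$ and every $\theta$ in the range of $D_s$, some distribution $F$ satisfies*

$$
F(\{\theta\})\ge\frac{c\,N^{-s}}{(\log N)^d}\exp\left(-\tfrac12\theta^\top D_s^+\theta\right)\quad\text{and}\quad H^2(F*\varphi_\Sigma,\,F_0*\varphi_\Sigma)\le\frac{C}{N\log N}.
$$

The second result shows that a single sample mean rules out anything substantially larger. For positive definite $D$, set $D_1^{-1}:=0$ and

$$
G_N(\theta):=\min_{0\le s\le1}N^s\exp\left(\tfrac12\theta^\top D_s^{-1}\theta\right).
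$$

**Proposition 3.4.** *Let $D$ be positive definite. For $N\ge3$, there are numbers $M_N=N^{o(1)}$ and functions $\psi=\psi_N:\mathbb R^d\to[-M_NN,\,M_NN]$ with the following properties.*

*(i) The function $\Psi(\theta):=E\{\psi(\hat\theta)\mid\theta\}$ satisfies $\Psi(\theta)\ge G_N(\theta)/M_N$ for all $\theta$.*

*(ii) If $K:=\int\exp(\tfrac12\theta^\top D^{-1}\theta)\,dF(\theta)<\infty$, then $E_F\psi(\hat\theta)\le KM_N$ and $E_F\psi(\hat\theta)^2\le KM_NN$.*

The proof of Proposition 3.3 perturbs a normal density by Hermite functions, a device also used for normal mixtures by Kim (2014). The proof of Proposition 3.4 bounds mass by sums of squared orthogonal functions, as in the classical moment problem (see Lindsay & Basak, 2000). The two bounds meet because of a particular scaling of the Hermite functions, given in (6).

### 3.4 An Optimal Rule

Enumerate the positive definite matrices with rational entries as $D^{(1)},D^{(2)},\dots$. Let $\psi_i$ and $\Psi_i$ be the functions of Proposition 3.4 for $D^{(i)}$, and let $\delta_i=2^{-i-1}\delta$. Denote the sample mean and sample variance of $\psi_i(\hat\theta_1),\dots,\psi_i(\hat\theta_N)$ by $\bar\psi_i$ and $\hat\sigma_i^2$, and set

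$$
U_i:=\bar\psi_i+\hat\sigma_i\sqrt{\frac{2\log(2/\delta_i)}{N}}+\frac{14\,\lVert\psi_i\rVert_\infty\log(2/\delta_i)}{3(N-1)} .
$$

The empirical Bernstein inequality (Maurer & Pontil, 2009, Theorem 4) states that $E_F\psi_i(\hat\theta)\le U_i$ with probability at least $1-\delta_i$, for every $F$. With $I_p$ the identity matrix, define

$$
\Theta_i:=\left\{\theta:\ U_i\,\varphi_{\Sigma_{\alpha\alpha}}(\hat\alpha_0-\alpha)>\delta_i\,\varphi_{I_p}(\hat\alpha_0)\,\Psi_i(\theta)\right\}.
$$

Let $\mathcal C_i$ be the smallest interval that contains the last coordinate of every point of $\Theta_i$. The rule reports $\mathcal C=\bigcap_{i\le N}\mathcal C_i$.

## 4 Application to the Surrogate Index

### 4.1 The Role of Individual-Level Surrogacy

Let $p=1$, and suppose that within each arm of each trial $E(Y\mid X,S)$ equals $g(X,S)$ plus a constant. Under the surrogacy and comparability assumptions of Stijven and Gilbert (2025), this holds for the surrogate index with all constants equal to zero. Nonzero constants represent violations of these assumptions.

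The variables $g$ and $Y-g$ are then uncorrelated within arms. Estimating the effects by differences in means, and taking the standard error of $\hat\beta$ as the unit, gives

$$
\Sigma=\begin{pmatrix}R^2&R^2\\R^2&1\end{pmatrix}.
$$

Here $R^2\in(0,1)$ is the proportion of the within-arm variance of $Y$ that the index explains. It measures individual-level surrogacy.

At the trial level, let $\beta=\alpha+\epsilon$, where $\alpha\sim\mathcal N(\mu_\alpha,\sigma_\alpha^2)$ with $\sigma_\alpha>0$, and $\epsilon\sim\mathcal N(0,\tau^2)$ is independent of $\alpha$. The index is a perfect trial-level surrogate when $\tau=0$. Let $\iota:=\sigma_\alpha^2/(\sigma_\alpha^2+R^2)$ be the reliability of $\hat\alpha$, so that $\omega(D)=\tau^2+\iota R^2$. In our units $\sigma_\alpha^2$ is proportional to the trial size, so $\iota\to1$ as the trials become large.

**Theorem 4.1.** *In this setting, the following statements hold.*

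*(a) For every $\tau\ge0$, we have $\gamma_0=1$ if $\iota R^2\ge1/2$, and $\gamma_0>1$ if $R^2\le1/2$.*

*(b) If $\tau=0$ and $\iota\ge1/2$, then*

$$
\gamma_0=\max\left\{1,\ 2-\frac{4\iota R^2}{2-(1-\iota)R^2}\right\},
$$

*which tends to $\max\{1,\,2(1-R^2)\}$ as $\iota\to1$.*

*(c) For every $\tau\ge0$ and $\gamma>0$, we have $\Omega_D(\gamma)\ge(1-\gamma/2)\{1+2\tau^2-(1-\iota)R^2/2\}$.*

By (a), the threshold in large trials is $R^2=1/2$, regardless of the trial-level correlation. By (b), two perfect trial-level surrogates can need very different amounts of evidence. One that explains most of the outcome variance needs about $1/\delta$ trials. One that explains little needs nearly $1/\delta^2$.

Part (c) limits what any such index can deliver with few trials. Measuring $Y$ in the new trial would give implied variance 1. With $\gamma$ and $\iota$ close to one, no valid rule achieves an implied variance much below $1/2$. The surrogate can then at best double the effective size of the new trial, however small $\omega(D)$ is.

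### 4.2 Finite-Sample Results

The difference between large and small $R^2$ is also visible at conventional error probabilities. Let $w_j$ and $v_j$ be the within-trial variances of $\hat\alpha_j$ and $\hat\beta_j-\hat\alpha_j$. For a surrogate index, $w_j\ge v_j$ is equivalent to $R^2\ge1/2$. In that case, adding noise reduces the problem to ordinary conformal prediction.

**Proposition 4.2.** *Let $p=1$. Allow each trial its own known covariance $\Sigma_j$, where the pairs $(\theta_j,\Sigma_j)$ are i.i.d. and $w_j\ge v_j$ almost surely. Let $\xi_1,\dots,\xi_N$ be independent standard normal variables, and let $\hat t$ be the $k$th smallest of*

$$
\left|\hat\beta_j-\hat\alpha_j+(w_j-v_j)^{1/2}\xi_j\right|,\qquad j=1,\dots,N.
$$

*Then $P(|\beta_0-\hat\alpha_0|\le\hat t\,)=k/(N+1)$.*

Taking $k=N=19$ gives an exact 95% interval for the true clinical effect, in every population of trials. When $R^2$ is small, short valid intervals require many more trials.

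**Proposition 4.3.** *Consider the setting of Theorem 4.1 with $\tau=0$. If a rule is valid at level $0.05$ and has half-length at most $t$ with probability at least $0.9$, then*

$$
N\ge6.9\,(1-R^2)^2/(t+2R)^4 .
$$

For example, if $R^2=0.01$, the canonical half-length is below $0.196$. Achieving $t=0.25$ requires at least 165 trials, even though the surrogate is perfect at the trial level.

## 5 Conclusions and Discussion

We have determined how many trials it takes to replace the normal between-trial model in surrogate-based prediction. The result gives individual-level surrogacy a precise role in the MA framework. It does not make a surrogate valid at the trial level, but it governs how many trials are needed to demonstrate that validity. This is a further argument for the surrogate index, which is constructed to explain as much outcome variance as possible. It is also a warning for rare clinical endpoints, such as infection in a vaccine trial, where $R^2$ is typically small.

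The results have limitations. Theorem 3.1 is asymptotic as $\delta\to0$ with $p$ fixed, and it determines the number of trials only up to a factor $\delta^{-o(1)}$. The rule of Section 3.4 shows that the bound is attainable, but its logarithmic factors make it unsuitable for a small meta-analysis. Assumption 2.1 is used far into the tails, so it is an idealization of large trials. Finally, coverage is an average over the population of trials. It does not extend to a treatment from a different population.

## References

Armstrong, T. B., Kolesár, M., & Plagborg-Møller, M. (2022). Robust empirical Bayes confidence intervals. *Econometrica, 90*, 2567–2602.

Athey, S., Chetty, R., Imbens, G. W., & Kang, H. (2025). The surrogate index: Combining short-term proxies to estimate long-term treatment effects more rapidly and precisely. *Review of Economic Studies*.

Baker, S. G., & Kramer, B. S. (2003). A perfect correlate does not a surrogate make. *BMC Medical Research Methodology, 3*, 16.

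Burzykowski, T., & Buyse, M. (2006). Surrogate threshold effect: An alternative measure for meta-analytic surrogate endpoint validation. *Pharmaceutical Statistics, 5*, 173–186.

Buyse, M., Molenberghs, G., Burzykowski, T., Renard, D., & Geys, H. (2000). The validation of surrogate endpoints in meta-analyses of randomized experiments. *Biostatistics, 1*, 49–67.

Cai, T. T., Jeng, X. J., & Jin, J. (2011). Optimal detection of heterogeneous and heteroscedastic mixtures. *Journal of the Royal Statistical Society B, 73*, 629–662.

Cohen, Y., Goldberger, J., & Tirer, T. (2025). *Efficient conformal prediction for regression models under label noise*. arXiv:2509.15120.

Daniels, M. J., & Hughes, M. D. (1997). Meta-analysis for the evaluation of potential surrogate markers. *Statistics in Medicine, 16*, 1965–1982.

Donoho, D., & Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Annals of Statistics, 32*, 962–994.

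Einbinder, B.-S., Feldman, S., Bates, S., Angelopoulos, A. N., Gendler, A., & Romano, Y. (2024). Label noise robustness of conformal prediction. *Journal of Machine Learning Research, 25*.

Gail, M. H., Pfeiffer, R., van Houwelingen, H. C., & Carroll, R. J. (2000). On meta-analytic assessment of surrogate outcomes. *Biostatistics, 1*, 231–246.

Ignatiadis, N., & Wager, S. (2022). Confidence intervals for nonparametric empirical Bayes analysis. *Journal of the American Statistical Association, 117*, 1149–1166.

Indritz, J. (1961). An inequality for Hermite polynomials. *Proceedings of the American Mathematical Society, 12*, 981–983.

Ingster, Y. I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. *Mathematical Methods of Statistics, 6*, 47–69.

Kaul, S., & Gordon, G. J. (2024). *Meta-analysis with untrusted data*. arXiv:2407.09387.

Kim, A. K. H. (2014). Minimax bounds for estimation of normal mixtures. *Bernoulli, 20*, 1802–1818.

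Kim, T., & Sen, B. (2026). *Empirical Bayes estimation and inference via smooth nonparametric maximum likelihood*. arXiv:2603.27843.

Lindsay, B. G., & Basak, P. (2000). Moments determine the tail of a distribution (but not much else). *The American Statistician, 54*, 248–251.

Maurer, A., & Pontil, M. (2009). Empirical Bernstein bounds and sample variance penalization. *Proceedings of the 22nd Conference on Learning Theory*.

Prentice, R. L. (1989). Surrogate endpoints in clinical trials: Definition and operational criteria. *Statistics in Medicine, 8*, 431–440.

Stijven, F., & Gilbert, P. B. (2025). *Evaluation of surrogate endpoints based on meta-analysis with surrogate indices* (version of July 2026). arXiv:2509.01737.

Szegő, G. (1975). *Orthogonal polynomials* (4th ed.). American Mathematical Society.

Vovk, V., Gammerman, A., & Shafer, G. (2005). *Algorithmic learning in a random world*. Springer.

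## Appendix A Proofs

### A.1 Setting and Notation

Propositions 3.3 and 3.4 are invariant under invertible linear maps. In their proofs we therefore take $\Sigma=I$ and $D=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. We write $x$ for the true effect, $u$ for its estimate, $\varphi=\varphi_I$, and $V=D+I$. Constants $c,C$ may change from line to line and do not depend on $N$ or $x$. A quantity is *polylogarithmic* if it is at most $C(\log N)^C$.

For $1/2\le s\le1$, consider the strictly concave quadratic

$$
q_{s,x}(u):=\tfrac{1-s}{2}\,u^\top V^{-1}u-\tfrac12\lVert u-x\rVert^2 .
$$

Its maximizer and maximum are

$$
u_s=\{I-(1-s)V^{-1}\}^{-1}x,\qquad q_{s,x}(u_s)=\tfrac12x^\top D_s^{-1}x. \tag{5}
$$

When all $\lambda_i>0$, let $\cosh\kappa_i=1+1/\lambda_i$ and

$$
y_i:=x_i/(\lambda_i\tanh\kappa_i)^{1/2}. \tag{6}
$$

Lemma A.1(ii) then gives, for $0\le s\le1/2$,

$$
x^\top D_s^{-1}x=x^\top D^{-1}x-\sum_iy_i^2\tanh(s\kappa_i). \tag{7}
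$$

For a multi-index $j$, we write $\kappa\cdot j=\sum_i\kappa_ij_i$.

Let $h_k(y)=(2^kk!\sqrt\pi)^{-1/2}H_k(y)e^{-y^2/2}$ be the orthonormal Hermite functions. We use three classical facts about them. First, $|h_k|\le1$ (Indritz, 1961). Second, Mehler's formula states that, for complex $|\zeta|<1$,

$$
\sum_{k\ge0}\zeta^kh_k(y)h_k(y')=\frac{1}{\sqrt{\pi(1-\zeta^2)}}\exp\left\{-\frac{(1+\zeta^2)(y^2+y'^2)-4\zeta yy'}{2(1-\zeta^2)}\right\}. \tag{8}
$$

For $y=y'$, the exponent is $-y^2(1-\zeta)/(1+\zeta)$. Third, the Plancherel–Rotach formula (Szegő, 1975, Theorem 8.22.9) gives

$$
h_k(y)^2\asymp k^{-1/2}\exp\{(2k+1)\eta-y^2\tanh\eta\}\qquad\text{for }|y|=\sqrt{2k+1}\cosh\eta, \tag{9}
$$

as $k\to\infty$, uniformly for $\eta$ in compact subsets of $(0,\infty)$.

### A.2 Proofs of Results in Main Text

#### Proof of Proposition 3.3

**Part 1: $s\ge1/2$.** Let $F$ be the mixture of $F_0$ and a point mass at $x$ in which the point mass has weight

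$$
m=(\log N)^{-1}N^{-s}\exp(-\tfrac12x^\top D_s^{-1}x).
$$

The likelihood ratio of one observation is $1+m(\Lambda-1)$, where $\Lambda(u)=\varphi(u-x)/\varphi_V(u)$. For $a\ge-1$, we have $(\sqrt{1+a}-1)^2\le\min(a^2,|a|)\le|a|^{1/s}$. Hence, by (5),

$$
H^2\le2m^{1/s}\int\Lambda^{1/s}\varphi_V=Cm^{1/s}\int e^{q_{s,x}(u)/s}\,du=Cm^{1/s}\exp\left(\frac{x^\top D_s^{-1}x}{2s}\right)\le\frac{C}{N\log N}.
$$

**Part 2: $s<1/2$.** If $\lambda_i=0$, then $f_s(\lambda_i)=0$ and so $x_i=0$. We leave such coordinates at zero, and may therefore assume that all $\lambda_i>0$.

Let $e_j(x)$ be the multiple of $\prod_ih_{j_i}(y_i)$ that has unit norm in $L^2(dx)$. These functions are orthonormal and uniformly bounded. Put

$$
\Gamma:=N^s\exp\Big\{-\tfrac12\sum_iy_i^2\tanh(s\kappa_i)\Big\}.
$$

By (8), $\sum_je^{-2s\kappa\cdot j}e_j(x)^2=CN^{-2s}\Gamma^2$. Because $s<1/2$, this implies

$$
|e_j(x)|\le C\Gamma\ \text{ if }\kappa\cdot j\le\log N,\qquad\sum_{\kappa\cdot j>\log N}e^{-\kappa\cdot j}e_j(x)^2\le\frac{C\Gamma^2}{N}. \tag{10}
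$$

Let $\nu$ be the unit point mass at $x$ minus the signed measure with density $\sum_{\kappa\cdot j\le\log N}e_j(x)e_j(\cdot)$. Then $\int e_j\,d\nu$ equals $0$ if $\kappa\cdot j\le\log N$, and $e_j(x)$ otherwise. By (10), the subtracted density is bounded by $C\Gamma(\log N)^d$.

Set $a=c/\{\Gamma(\log N)^d\}$ with $c$ small. Then

$$
\tilde F:=F_0+a\,\varphi_D\,\nu
$$

is a nonnegative measure. By (7), its atom at $x$ has mass

$$
a\varphi_D(x)\ge c(\log N)^{-d}N^{-s}\exp(-\tfrac12x^\top D_s^{-1}x).
$$

To bound the distance from $F_0$, write

$$
\chi^2:=\int\frac{(\tilde F*\varphi-\varphi_V)^2}{\varphi_V}=a^2\iint Q\,d\nu\,d\nu,
$$

where

$$
Q(x',x'')=\varphi_D(x')\varphi_D(x'')\int\frac{\varphi(u-x')\varphi(u-x'')}{\varphi_V(u)}\,du .
$$

The kernel $Q$ is the joint density, under $F_0$, of two conditionally independent draws of the true effect given its estimate. In the coordinates (6), the $i$th pair is centered normal with variances $\coth\kappa_i$ and correlation $\lambda_i/(1+\lambda_i)=1/\cosh\kappa_i$. Its density is proportional to (8) with $\zeta=e^{-\kappa_i}$. Thus

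$$
Q(x',x'')=C\sum_je^{-\kappa\cdot j}e_j(x')e_j(x''),
$$

and the series converges uniformly. Integrating term by term and using (10) gives $\chi^2\le Ca^2\Gamma^2/N\le C/(N\log N)$. By decreasing $c$, we may assume that $\chi\le1/2$.

The total mass $m$ of $\tilde F$ satisfies $|m-1|\le\chi$ by the Cauchy–Schwarz inequality. Let $F=\tilde F/m$. The chi-squared divergence of $F*\varphi$ from $\varphi_V$ is $\{\chi^2-(m-1)^2\}/m^2\le4\chi^2$, and this bounds $H^2$. $\square$

#### Proof of Proposition 3.4

We first construct an unbounded function whose mean is large enough, and then truncate it.

**Part 1: Construction.** Let $J=\lceil(\log N)^2\rceil$ and $a_j=\min\{1,\sqrt N e^{-\kappa\cdot j}\}$. With $p_{\lambda,k}$ from Lemma A.3, define

$$
\psi^0(u):=\sum_{j\in\{0,\dots,J\}^d}a_j\prod_ip_{\lambda_i,j_i}(u_i),\qquad W(u):=\sqrt N\exp\left(\tfrac14u^\top V^{-1}u\right).
$$

By that lemma, $|\psi^0|\le L_0W$ for a polylogarithmic $L_0$, and the conditional mean of $\psi^0$ is

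$$
\Psi^0(x)=\exp\left(\tfrac12x^\top D^{-1}x\right)\sum_ja_j\prod_ih_{j_i}(y_i/\sqrt2)^2\ \ge0. \tag{11}
$$

**Part 2: Lower bound on $\Psi^0$.** We show that $\Psi^0(x)\ge N^{-o(1)}G_N(x)$, uniformly on any ball $\lVert x\rVert\le C\sqrt{\log N}$. Fix $\varepsilon\in(0,1/2)$, and let $s$ minimize

$$
\ell(s):=s\log N-\tfrac12\sum_iy_i^2\tanh(s\kappa_i)
$$

over $[\varepsilon,1/2]$. Choose $j_i$ by applying Lemma A.2 at $y_i/\sqrt2$ with $\eta=s\kappa_i$. Then $j_i=O(\log N)$, so $j_i\le J$ for large $N$. Moreover, $2\kappa\cdot j=\log N-\ell'(s)+O(1)$. The logarithm of the corresponding summand in (11) is therefore at least

$$
\min\{0,\ell'(s)/2\}+\ell(s)-s\ell'(s)-O(\log\log N).
$$

There are three cases for the sum of the first three terms.

- If $\ell'(s)=0$, it equals $\ell(s)$.
- If $\ell'(s)<0$, then $s=1/2$, and it again equals $\ell(s)$.
- If $\ell'(s)>0$, then $s=\varepsilon$. Since $\ell'\le\log N$, it is at least $\ell(s)-\varepsilon\log N$.

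By (7), $\tfrac12x^\top D^{-1}x+\ell(s)\ge\log G_N(x)$. The claim follows because $\varepsilon$ is arbitrary.

**Part 3: Truncation.** Consider the ellipsoid $\mathcal E=\{W\le N\}=\{u:u^\top V^{-1}u\le2\log N\}$. Let $\rho$ be the distance from $x$ to $\partial\mathcal E$, and let $r(x)=\int_{\mathcal E^c}\varphi(u-x)\,du$. A supporting half-space shows that $r(x)\ge1-\Phi(\rho)$ if $x\in\mathcal E$, and that $r(x)\ge1/2$ otherwise. In the first case $\rho=O(\sqrt{\log N})$, so Mills' inequality gives, for all $x$,

$$
e^{-\rho^2/2}\le C\sqrt{\log N}\;r(x). \tag{12}
$$

The function $u\mapsto W(u)\varphi(u-x)$ is a multiple of a normal density with fixed covariance and mode $u_{1/2}$. It is at most $Ne^{-\rho^2/2}$ on $\partial\mathcal E$. Let $A_x$ be whichever of $\mathcal E$ and $\mathcal E^c$ does not contain the mode. The function decreases along rays from its mode, so the same bound holds on $A_x$. We claim that, for a polylogarithmic $L_1$,

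$$
\int_{A_x}W(u)\varphi(u-x)\,du\le L_1N\,r(x). \tag{13}
$$

If $A_x=\mathcal E$, this follows from (12) because $\mathcal E$ has polylogarithmic volume. If $A_x=\mathcal E^c$, then $u_{1/2}\in\mathcal E$. Hence $\lVert x\rVert$ and $\rho$ are $O(\sqrt{\log N})$, and the maximum of the integrand is at most $N$. For large enough $C$, the region outside the ball of radius $C\sqrt{\log N}$ around the mode contributes at most $Ne^{-\rho^2/2}$. The ball has polylogarithmic volume, so (13) again follows from (12).

Now define

$$
\psi:=\psi^0\,\mathbb 1_{\mathcal E}+(L_0L_1+1)N\,\mathbb 1_{\mathcal E^c}.
$$

Then $\lVert\psi\rVert_\infty/N$ is polylogarithmic. By (13),

$$
\Psi(x)\ge\Psi^0(x)\,\mathbb 1\{u_{1/2}\in\mathcal E\}+Nr(x).
$$

**Part 4: Property (i).** If $u_{1/2}\in\mathcal E$, then Part 2 applies. If $x\notin\mathcal E$, then $\Psi(x)\ge N/2\ge G_N(x)/2$.

In the remaining case, $u_{1/2}\notin\mathcal E$ and $u_1=x\in\mathcal E$. By continuity, $u_s\in\partial\mathcal E$ for some $s\in[1/2,1]$. For this $s$, (5) gives

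$$
\log G_N(x)\le s\log N+q_{s,x}(u_s)=\log N-\tfrac12\lVert u_s-x\rVert^2\le\log N-\tfrac12\rho^2 ,
$$

and (12) yields $G_N(x)\le C\sqrt{\log N}\,\Psi(x)$.

This proves (i) for large $N$. For each remaining $N$, the ratio $G_N/\Psi$ is bounded because $G_N\le N$ and $\inf_xr(x)>0$.

**Part 5: Property (ii).** We have $\lVert u-x\rVert^2+x^\top D^{-1}x\ge u^\top V^{-1}u$. The density of the estimate under $F$ is therefore at most $K\exp(-\tfrac12u^\top V^{-1}u)=KN/W(u)^2$. It follows that

$$
E_F(W^2\mathbb 1_{\mathcal E})\le KN\operatorname{vol}(\mathcal E),\qquad N\,P_F(\mathcal E^c)\le E_F(W\mathbb 1_{\mathcal E^c})\le K\sqrt N\int_{\mathcal E^c}e^{-u^\top V^{-1}u/4}\,du .
$$

By a chi-squared tail bound, the last expression is $K$ times a polylogarithmic factor. Together these inequalities give the bound on $E_F\psi^2$. They also show that $E_F|\psi-\psi^0|/K$ is polylogarithmic. Finally, (11) and $|h_k|\le1$ give $E_F\psi^0=\int\Psi^0\,dF\le K(J+1)^d$. $\square$

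#### Proof of Theorem 3.1

**Part 1: Lower bound.** By translation, we may take $\mu=0$. Let $F_0=\mathcal N(0,D)$, and write $\omega_s=\omega(D_s)$. Since $\omega_s\ge\omega_0$, the supremum in (2) is unchanged if $s=0$ is excluded. We can thus choose $s\in(0,1)$ with $\phi<(1-\gamma s)\omega_s$. Then $\omega_s>0$, and

$$
\gamma s+\phi/\omega_s=1-\varepsilon\quad\text{for some }\varepsilon>0 .
$$

Let $t=z_{1-\delta/2}\sqrt\phi$, so that $t^2\sim2\phi\log(1/\delta)$. Call an interval *short* if its length is at most $2t$.

Let $b$ be the minimizer in (1) for $D_s$. Its first-order condition gives $D_sc_b=((\Sigma_{\alpha\alpha}b)^\top,\omega_s)^\top$. The point $\theta^*:=(t+1)D_sc_b/\omega_s$ therefore lies in the range of $D_s$ and satisfies

$$
\beta^*=t+1,\qquad\theta^{*\top}D_s^+\theta^*+\alpha^{*\top}\Sigma_{\alpha\alpha}^{-1}\alpha^*=(t+1)^2/\omega_s. \tag{14}
$$

Let $F$ be the average of the two distributions that Proposition 3.3 provides for $\theta^*$ and $-\theta^*$. Each of these points has mass at least

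$$
m=c(\log N)^{-d}N^{-s}\exp(-\tfrac12\theta^{*\top}D_s^+\theta^*).
$$

By convexity, $H^2(F*\varphi_\Sigma,F_0*\varphi_\Sigma)=o(1/N)$. The total variation distance between the laws of $(\hat\theta_1,\dots,\hat\theta_N)$ under $F$ and $F_0$ thus tends to zero.

Let $\pi(a)$ be the probability of a short interval when the completed trials come from $F$ and the rule is evaluated at $\hat\alpha_0=a$. A short interval misses at least one of $\pm\beta^*$. Validity under $F$ therefore implies

$$
\delta\ge m\int\pi(a)\min_\pm\varphi_{\Sigma_{\alpha\alpha}}(a\pm\alpha^*)\,da .
$$

Fix $A<\infty$. Since $\lVert\alpha^*\rVert=O(t)$, (14) gives, uniformly for $\lVert a\rVert\le A$,

$$
m\min_\pm\varphi_{\Sigma_{\alpha\alpha}}(a\pm\alpha^*)\ge\delta^{\gamma s+\phi/\omega_s+o(1)}=\delta^{1-\varepsilon+o(1)} .
$$

Hence $\int_{\lVert a\rVert\le A}\pi(a)\,da\to0$. Under $F_0$, the estimate $\hat\alpha_0$ has a fixed bounded density and is independent of the completed trials. Combining these facts with the total variation bound gives

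$$
\limsup P_{F_0}(\mathcal C\text{ is short})\le P_{F_0}(\lVert\hat\alpha_0\rVert>A).
$$

Letting $A\to\infty$ proves (a).

**Part 2: Validity.** Let $F$ be arbitrary. With probability at least $1-\delta_i$, we have $U_i\ge\int\Psi_i\,dF>0$. Condition on completed trials for which this holds. The event $\theta_0\notin\Theta_i$ requires

$$
\varphi_{\Sigma_{\alpha\alpha}}(\hat\alpha_0-\alpha_0)\le\delta_i\,\varphi_{I_p}(\hat\alpha_0)\,\Psi_i(\theta_0)/U_i .
$$

The left side is the density of $\hat\alpha_0$ given $\theta_0$. The conditional probability of the event is therefore at most

$$
\iint\frac{\delta_i\,\varphi_{I_p}(a)\,\Psi_i(\theta)}{U_i}\,da\,dF(\theta)\le\delta_i .
$$

A union bound gives $P_F(\beta_0\notin\mathcal C)\le\sum_i2\delta_i\le\delta$.

**Part 3: Length.** Let $F=\mathcal N(\mu,D)$ and $\gamma>1$. Fix $i$ such that $\tilde D-D$ is positive definite, where $\tilde D:=D^{(i)}$. Then $\int\exp(\tfrac12\theta^\top\tilde D^{-1}\theta)\,dF<\infty$. By Proposition 3.4(ii), together with Chebyshev's and Markov's inequalities, $U_i\le\delta^{-o(1)}$ with probability tending to one. We also have $\lVert\hat\alpha_0\rVert\le\{\log(1/\delta)\}^{1/4}$ with probability tending to one.

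On these events, Proposition 3.4(i) shows that each $\theta\in\Theta_i$ satisfies, for some $s\in[0,1]$,

$$
2s\log N+\theta^\top\tilde D_s^{-1}\theta+(\hat\alpha_0-\alpha)^\top\Sigma_{\alpha\alpha}^{-1}(\hat\alpha_0-\alpha)\le\{2+o(1)\}\log(1/\delta),
$$

where the $o(1)$ term does not depend on $\theta$. In particular, $s\le1/\gamma+o(1)$ is bounded away from one. So $\omega(\tilde D_s)$ and the corresponding minimizer $b$ in (1) are bounded.

Write $\beta-b^\top\hat\alpha_0=c_b^\top\theta-b^\top(\hat\alpha_0-\alpha)$. The Cauchy–Schwarz inequality gives

$$
(\beta-b^\top\hat\alpha_0)^2\le2\,\omega(\tilde D_s)\{1-\gamma s+o(1)\}\log(1/\delta).
$$

Since $b^\top\hat\alpha_0=o(z_{1-\delta/2})$, it follows that $\mathcal V(\mathcal C)\le\Omega_{\tilde D}(\gamma)+o(1)$ with probability tending to one.

It remains to let $\tilde D$ approach $D$. Take admissible matrices $\tilde D^{n}\to D$, and let $s_n\in[0,1/\gamma]$ attain the supremum in (2) for $\tilde D^n$. Any subsequence has a further subsequence along which $s_n$ converges, to $s$ say. The function $\omega$ is continuous and monotone in the Loewner order. For any $s'\in(s,1)$, Lemma A.1(i) therefore gives

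$$
\limsup_n\,(1-\gamma s_n)\,\omega(\tilde D^n_{s_n})\le(1-\gamma s)\lim_n\omega(\tilde D^n_{s'})=(1-\gamma s)\,\omega(D_{s'}).
$$

Letting $s'\downarrow s$ shows that $\limsup_n\Omega_{\tilde D^n}(\gamma)\le\Omega_D(\gamma)$. Together with (a), this proves (b). $\square$

#### Proof of Corollary 3.2 and Example 3.1

As $s\to1$, we have $(1-s)D_s\to D+\Sigma$, which is positive definite. Hence $\omega(D_s)\to\infty$ and $\gamma_0\ge1$. By (2) and (3), $\Omega_D(\gamma)=\omega(D)$ if and only if $\gamma\ge\gamma_0$. The first two claims now follow from Theorem 3.1.

Let $\bar\omega=c_b^\top(D+\Sigma)c_b=\operatorname{Var}(\hat\beta-b^\top\hat\alpha)$. Lemma A.1(iii) and (1) give $(1-s)\,\omega(D_s)\le(1-s)\,\omega(D)+s\bar\omega$. Each term in (3) is thus at most $\bar\omega/\{(1-s)\omega(D)+s\bar\omega\}$, which proves (4).

In Example 3.1, $\omega(D_s)=\Sigma_{\beta\beta}f_s(\lambda)$ with $\lambda=D_{\beta\beta}/\Sigma_{\beta\beta}$. The term in (3) equals $\tanh(s\kappa)/(s\tanh\kappa)$ for $s\le1/2$, and $(1+\lambda)/(\lambda+s)$ for $s\ge1/2$. It is decreasing in $s$, and its limit at zero is $\kappa/\tanh\kappa$. $\square$

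#### Proof of Theorem 4.1

Put $w=R^2$ and $v=1-R^2$. In the coordinates $(\alpha,\epsilon)$, we have $\Sigma=\operatorname{diag}(w,v)$ and $D=\operatorname{diag}(\sigma_\alpha^2,\tau^2)$. Therefore

$$
\omega(D_s)=v\,f_s(\tau^2/v)+w\,\iota_s,\qquad\iota_s:=\frac{f_s(\sigma_\alpha^2/w)}{1+f_s(\sigma_\alpha^2/w)}\le\iota+s(1-\iota), \tag{15}
$$

with equality in the last step for $s\ge1/2$.

(a) The minimizer in (1) is $b=\iota$, and $\operatorname{Var}(\hat\beta-\iota\hat\alpha)-\omega(D)=1-2\iota R^2$. The first claim follows from (4). If $R^2\le1/2$, then (15) gives

$$
\lim_{s\to1}(1-s)\,\omega(D_s)=\tau^2+v>\tau^2+\iota w=\omega(D).
$$

The term in (3) thus exceeds one for $s$ close to one.

(b) For $s<1/2$, the term in (3) is $(1-\iota/\iota_s)/s\le(1-\iota)/\iota\le1$. For $s\ge1/2$, by (15), its reciprocal is

$$
s+\frac{(1-s)w\iota}{v+(1-s)w(1-\iota)} .
$$

This expression is concave in $s$, so its minimum over $[1/2,1]$ is at an endpoint. The endpoints $s=1$ and $s=1/2$ give the two stated values.

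(c) Take $s=1/2$ in (2) and use (15). $\square$

#### Proof of Proposition 4.2

Given $(\theta_j,\Sigma_j)$, the variable inside the absolute value is $\mathcal N(\beta_j-\alpha_j,w_j)$. Given $(\theta_0,\Sigma_0)$, the error $\beta_0-\hat\alpha_0$ is $\mathcal N(\beta_0-\alpha_0,w_0)$. The $N+1$ absolute values are thus i.i.d. with a continuous distribution, and the rank of $|\beta_0-\hat\alpha_0|$ among them is uniform. $\square$

#### Proof of Proposition 4.3

Let $x=t+2R$ and $v=1-R^2$. Consider the alternative population in which $\epsilon=\pm x$ with equal probabilities, independently of $\alpha$. Given the observed data, $\beta_0$ then equals a known center plus $\epsilon_0$ plus an independent $\mathcal N(0,\iota R^2)$ variable.

An interval of length at most $2t$ misses one of the two open half-lines at distance $t$ from this center. Its conditional error probability is therefore at least $\Phi(2)/2$. By validity, such an interval is reported with probability at most $0.1/\Phi(2)<0.103$ under the alternative.

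The two populations differ only in the law of the residuals $\hat\beta_j-\hat\alpha_j$, which are independent of the $\hat\alpha_j$. Let $\xi$ be standard normal. Since $\log\cosh a\ge a^2/2-a^4/12$, the Kullback–Leibler divergence of the original law from the alternative is, per trial,

$$
\frac{x^2}{2v}-E\log\cosh\frac{x\xi}{\sqrt v}\le\frac{x^4}{4v^2}.
$$

The data-processing inequality gives

$$
\frac{Nx^4}{4v^2}\ge0.9\log\frac{0.9}{0.103}+0.1\log\frac{0.1}{0.897}>1.73 .\qquad\square
$$

### A.3 Technical Lemmas

**Lemma A.1.**

*(i) $f_s(\lambda)$ is continuous in $\lambda\ge0$. It is nondecreasing and right-continuous in $s$, and continuous in $s$ when $\lambda>0$. Moreover, $f_0(\lambda)=\lambda$.*

*(ii) For $\lambda>0$ and $s\le1/2$, we have $\lambda/f_s(\lambda)=1-\tanh(s\kappa)/\tanh\kappa$.*

*(iii) $f_s(\lambda)\le(\lambda+s)/(1-s)$.*

*Proof.* Note that $\lambda=1/(\cosh\kappa-1)=\coth(\kappa/2)/\sinh\kappa$. The first branch of $f_s$ is increasing in $s$. It equals $\lambda$ at $s=0$, and at $s=1/2$ it equals $\coth^2(\kappa/2)=1+2\lambda$, which agrees with the second branch. As $\lambda\to0$, it is asymptotic to $e^{-(1-2s)\kappa}$ for $0<s<1/2$, and so tends to zero. This proves (i). Part (ii) is the addition formula for $\sinh(\kappa-s\kappa)$.

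For (iii), only $\lambda>0$ and $0<s<1/2$ need to be considered. By (ii), the claim is equivalent to

$$
\tanh(s\kappa)\le\frac{s\sinh\kappa}{1-s+s\cosh\kappa},
$$

that is, to $(1-s)\sinh(s\kappa)\le s\sinh\{(1-s)\kappa\}$. This holds because $\sinh(a)/a$ is increasing for $a>0$. $\square$

**Lemma A.2.** *For each compact subset of $(0,\infty)$ there is a constant $C$ with the following property. For every $\eta$ in that set and every $y\in\mathbb R$, some integer $k\ge0$ satisfies*

$$
\left|k-\frac{y^2}{2\cosh^2\eta}\right|\le C\qquad\text{and}\qquad h_k(y)^2\ge\frac{\exp(2k\eta-y^2\tanh\eta)}{C\sqrt{k+1}} .
$$

*Proof.* For $y$ in a bounded set, take $k=0$. For large $|y|$, take $k=\lfloor y^2/(2\cosh^2\eta)\rfloor$. Then $|y|=\sqrt{2k+1}\cosh\eta'$ with $\eta'=\eta+O(1/k)$. Apply (9) at $\eta'$. Since $y^2=O(k)$, its exponent differs from $2k\eta-y^2\tanh\eta$ by $O(1)$. $\square$

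**Lemma A.3.** *Let $\lambda>0$, $\cosh\kappa=1+1/\lambda$, $y=x/(\lambda\tanh\kappa)^{1/2}$, and $\xi\sim\mathcal N(0,1)$. There are real functions $p_{\lambda,k}$, $k\ge0$, and a constant $C$ depending only on $\lambda$, such that for all $x,u\in\mathbb R$,*

$$
E\,p_{\lambda,k}(x+\xi)=e^{x^2/(2\lambda)}h_k(y/\sqrt2)^2,\qquad|p_{\lambda,k}(u)|\le C(k+1)\,e^{k\kappa}\exp\left\{\frac{u^2}{4(1+\lambda)}\right\}.
$$

*Proof.* By (8), the required mean is the coefficient of $\zeta^k$ in $\{\pi(1-\zeta^2)\}^{-1/2}e^{A(\zeta)x^2/2}$, where

$$
A(\zeta):=\frac1\lambda\left(1-\coth\kappa\,\frac{1-\zeta}{1+\zeta}\right).
$$

This Möbius map has real coefficients and its pole is at $-1$. It satisfies $A(-e^{-\kappa})=-1$ and $A(e^{-\kappa})=1/(1+2\lambda)$. It thus sends the disc $|\zeta|<e^{-\kappa}$ onto the disc with diameter $(-1,\,1/(1+2\lambda))$. Consequently, $B:=1/(1+A)$ is analytic on $|\zeta|<e^{-\kappa}$, where it satisfies

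$$
\operatorname{Re}B(\zeta)>1-\frac{1}{2(1+\lambda)},\qquad|B(\zeta)|\le\frac{C}{|\zeta+e^{-\kappa}|}. \tag{16}
$$

For $\operatorname{Re}B>0$, a Gaussian integral gives

$$
E\left[B^{1/2}e^{(1-B)(x+\xi)^2/2}\right]=e^{(1/B-1)x^2/2}=e^{Ax^2/2}.
$$

Let $p_{\lambda,k}(u)$ be the coefficient of $\zeta^k$ in $\{\pi(1-\zeta^2)\}^{-1/2}B^{1/2}e^{(1-B)u^2/2}$. It is real because this function is real for real $\zeta$. Express the coefficient by Cauchy's formula on the circle $|\zeta|=e^{-\kappa}(k+1)/(k+2)$. The bound on $|p_{\lambda,k}|$ then follows from (16). The same inequalities justify exchanging the expectation with the contour integral, which gives the stated mean. $\square$
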